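\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate,titlesec}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bin}{\{0,1\}^{\mathbb{N}}}
\newcommand{\cyl}[1]{[x\!\upharpoonright_{#1}]}
\titleformat{\section}{\small\centering\rmfamily}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\itshape}{\thesubsection}{1em}{}

\begin{document}
\title{\normalsize\bfseries A TRIPLE LOGARITHM IN ADAPTIVE DENSITY ESTIMATION\\ FOR BINARY SEQUENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive histogram estimate of a density on $\bin$ is constructed from $N$ observations. It is consistent in mean square without any condition linking $N$ to the dominating measure. If that measure is balanced then, for every $a>0$, its mean-square error is $O((\log\log\log N/N)^{2a/(2a+1)})$ at almost every point where the density is positive and has pointwise smoothness $a$. The estimate does not use $a$. It is shown that no estimate can replace the triple logarithm by a term of smaller order. When the exponent varies with the point, its self-information at resolution $1/\log N$ is added to the triple logarithm, and this term cannot be reduced in general either.
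\end{abstract}

\section{INTRODUCTION}
We study the mean-square error, at an individual point, of estimates of a density on the space $\bin$ of infinite binary sequences. \citet{Bh} considered the histogram which sorts $N=2^k$ observations by their first $k$ digits, and characterized its consistency at points of continuity. That result gives no rate of convergence, and its condition fails everywhere for the fair coin-tossing measure. Both difficulties come from the choice of the depth $k$. If the density is known to have smoothness $a$ at the point, a suitable depth gives an error of order $N^{-2a/(2a+1)}$. If $a$ is unknown, one obtains $(L/N)^{2a/(2a+1)}$ for some factor $L$, the price of adaptation. Our aim is to find the price which has to be paid at almost every point, when nothing is assumed about the density except its smoothness at that point. For a fixed unknown exponent the answer is $\log\log\log N$. For an exponent which depends on the point there is one further term, which measures how widely the exponents are spread.

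The classical price is $\log N$. It is attained by the method of \citet{Le}, and is unavoidable for the maximal risk at a prescribed point; see also \citet{BL} and \citet{LS}. \citet{GNS} attain it with dyadic histograms, simultaneously at all points. The same logarithm is present in the pointwise bounds of \citet{GL} and, more recently, \citet{CGM}. Block thresholding removes it from the integrated risk \citep{HKP,Ca}, and \citet{CL} determine when it can be removed from the risk averaged over a shrinking neighbourhood. These last results assume smoothness throughout an interval, and an averaged bound does not give the same rate at an individual point for all large $N$. We keep both the density and the point fixed as $N$ grows. Minimax lower bounds need not apply in this regime \citep{BLZ}, so the lower bounds also have to be proved afresh. To our knowledge, neither the upper nor the lower bound of order $\log\log\log N$ has appeared before. The next two sections fix the setting and collect three lemmas. We then define the estimate and prove the upper and lower bounds, and the last section comments on their scope.

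\section{SETUP AND THE CHOICE OF DEPTH}
For a finite binary sequence $\tau$, the cylinder $[\tau]$ is the set of its infinite extensions, and $x\!\upharpoonright_k$ consists of the first $k$ digits of $x$. The dominating measure $\lambda$ is a known Borel probability measure on $\bin$, without atoms and positive on all cylinders. The observations $x_1,\dots,x_N$ are independent with law $\mu\ll\lambda$, their empirical measure is $F_N$, and $f$ is a finite nonnegative version of $d\mu/d\lambda$. An estimate $\check f_N(x)$ is a measurable function of $x$ and the sample. The symbol $\log$ denotes the natural logarithm. Our starting point is the following result.

\begin{theorem}[\citealp{Bh}, Theorem 2]\label{old}
Let $N=2^k$, and let $f$ be continuous and positive at $x$. Then $F_N(\cyl{k})/\lambda(\cyl{k})\to f(x)$ in mean square if and only if $N\lambda(\cyl{k})\to\infty$.
\end{theorem}

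We have added the hypothesis $f(x)>0$, since necessity fails when $f$ vanishes near $x$.

To discuss rates we use pointwise smoothness in the mean, as in \citet{CZ}. For $a>0$, we say that $f$ is \emph{$a$-smooth at $x$} if
\begin{equation}\label{smooth}
\frac{1}{\lambda(\cyl{k})}\int_{\cyl{k}}|f-f(x)|\,d\lambda=O\big(\lambda(\cyl{k})^a\big),\qquad k\to\infty.
\end{equation}
This allows $f$ to be unbounded in every neighbourhood of $x$. We call $\lambda$ \emph{balanced} if there is $p>0$ such that
\[
\min\{\lambda([\tau0]),\lambda([\tau1])\}\ge p\,\lambda([\tau])\quad\text{for all }\tau.
\]
Examples are the fair coin-tossing measure, product measures whose success probabilities stay away from $0$ and $1$, and homogeneous Markov measures with positive initial and transition probabilities. The histogram on a cylinder $Q$ has variance at most $\mu(Q)/(N\lambda(Q)^2)$. If $\lambda$ is balanced and $a$ is known, one can choose $Q\ni x$ with $\lambda(Q)\asymp N^{-1/(2a+1)}$, and the mean-square error is then $O(N^{-2a/(2a+1)})$ wherever \eqref{smooth} holds.

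Finally, for a probability measure $\nu$ on $(0,\infty)$, put
\begin{equation}\label{info}
I_N^\nu(a)=\min\left\{\log\log N,\ -\log\nu\left(\left[a-\tfrac1{\log N},\,a+\tfrac1{\log N}\right]\right)\right\}.
\end{equation}
This is the self-information of $a$ at resolution $1/\log N$, truncated at $\log\log N$. The resolution is natural because a change of this size in $a$ changes $N^{-2a/(2a+1)}$ by a bounded factor. If $a$ is an atom of $\nu$, then $I_N^\nu(a)$ is bounded in $N$.

\section{PRELIMINARIES ON $\{0,1\}^{\mathbb{N}}$}
\subsection{Partitions and jumps}
For $j\ge0$, the \emph{cells of level $j$} are the maximal cylinders of $\lambda$-measure at most $2^{-j}$. They form a finite partition of $\bin$, and these partitions are nested. A cylinder may be a cell of several levels, so a cell is always understood to carry its level. If $\lambda$ is balanced, a cell $T$ of level $j$ satisfies
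\begin{equation}\label{mass}
p2^{-j}<\lambda(T)\le2^{-j}.
\end{equation}
Let $T_j(x)$ be the cell of level $j$ containing $x$. For a cell $T$ of level $j\ge1$, let $T^-$ be the cell of level $j-1$ containing it. We work with square roots, which stabilize the variance:
\[
g_T=\sqrt{\mu(T)/\lambda(T)},\qquad \hat g_T=\sqrt{F_N(T)/\lambda(T)},\qquad e_T=\hat g_T-g_T.
\]
The \emph{jump} at $T$ is $D_T=|g_T-g_{T^-}|$, and its empirical version is $\hat D_T=|\hat g_T-\hat g_{T^-}|$. Proportions of a cell are always measured by $\lambda$.

\subsection{Fluctuations of the counts}
The first lemma is a multinomial form of an inequality of \citet{Ok}.

\begin{lemma}\label{conc}
Let $Q_1,\dots,Q_M$ be disjoint Borel sets and $Z_i=\sqrt N\,|\sqrt{F_N(Q_i)}-\sqrt{\mu(Q_i)}|$. For $t>0$ we have $P(Z_i>t)\le2e^{-t^2}$. For every integer $v\ge1$,
\[
P(\text{at least $v$ of the $Z_i$ exceed }t)\le\big(2eMe^{-t^2}/v\big)^v.
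\]
\end{lemma}
\begin{proof}
Put $S_i=NF_N(Q_i)$ and $m_i=N\mu(Q_i)$; we may assume $m_i>0$. For real $\theta_i$,
\[
Ee^{\sum_i\theta_iS_i}=\Big(1+\sum_i\mu(Q_i)(e^{\theta_i}-1)\Big)^N\le\exp\Big(\sum_im_i(e^{\theta_i}-1)\Big).
\]
If $Z_i>t$, then either $S_i\ge c_i$ with $c_i=(\sqrt{m_i}+t)^2$, or $\sqrt{m_i}>t$ and $S_i\le c_i$ with $c_i=(\sqrt{m_i}-t)^2$. Fix $v$ indices and one alternative for each. Take $e^{\theta_i}=c_i/m_i$ for these indices and $\theta_i=0$ for the others. By Markov's inequality, the $v$ alternatives hold together with probability at most
\[
\prod_i\exp\big(c_i-m_i+2c_i\log\sqrt{m_i/c_i}\big)\le\prod_i\exp\big(-(\sqrt{c_i}-\sqrt{m_i})^2\big)=e^{-vt^2},
\]
where we used $\log y\le y-1$. There are at most $2^v\binom Mv\le(2eM/v)^v$ choices, and at most two when $M=v=1$.
\end{proof}

\subsection{Typical sequences}
The next lemma is the source of the improvement over $\log N$. It says that, along almost every sequence, a jump is either shared by a fair proportion of the nearby cells, or is preceded at a distinctly coarser level by a nearby jump with the same exponent.

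Fix a probability measure $\nu$ on $(0,\infty)$. For integers $q\ge7$ let $\mathcal B_q=2^{-q}\mathbb Z\cap(0,q]$, and for $b\in\mathcal B_q$ put
\[
\pi(q,b)=\nu\big([b-q^22^{-q},\,b+q^22^{-q}]\big)+2^{-q},\qquad r(q,b)=\big\lceil\log_2\big(q^6/\pi(q,b)\big)\big\rceil.
\]

\begin{lemma}\label{typical}
For $\lambda$-almost every $x$ the following holds for all sufficiently large $q$. Let $b\in\mathcal B_q$, and let $w,j$ be integers with $1\le w\le12q$ and $2^q\le j<2^{q+1}$. If $D_{T_j(x)}\ge2^{-bj}$, then at least one of the following is true:
\begin{enumerate}[(a)]
\item the cells $T$ of level $j$ with $D_T\ge2^{-bj}$ fill a proportion at least $2^{1-r(q,b)}$ of $T_{j-w}(x)$;
\item for some $i$ with $2^q\le i\le j-4q$, there is a cell $T\subseteq T_{i-w}(x)$ of level $i$ with $D_T\ge2^{-bi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $q,b,w$. Let $V_i$ be the union of the cells of level $i$ with $D_T\ge2^{-bi}$. Let $\theta(x)$ be the first $i\ge2^q$ for which $T_{i-w}(x)$ meets $V_i$, or $\infty$ if there is none. The set $U_j=\{j-4q<\theta\le j\}$ is a union of cells of level $j-w$, and each point belongs to at most $4q$ of the sets $U_j$.

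Suppose that the assertion fails at $x$ and $j$. Then $x\in V_j$, so $\theta(x)\le j$, and the failure of (b) gives $x\in U_j$. By the failure of (a), $V_j$ fills a proportion less than $2^{1-r(q,b)}$ of $T_{j-w}(x)$. Such points therefore have measure at most $2^{1-r(q,b)}\lambda(U_j)$. The sum over $j$ is at most $8q\,2^{-r(q,b)}\le8q^{-5}\pi(q,b)$.

Since $\sum_b\pi(q,b)\le2q^2+1+q\le4q^2$, summing over $b$ and $w$ shows that the assertion fails for a given $q$ on a set of measure at most $384q^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Two neighbouring densities}
In this subsection $\lambda$ is the fair coin-tossing measure. For $T=[\tau]$, let $\chi_T$ equal $1$ on $[\tau0]$, $-1$ on $[\tau1]$ and $0$ elsewhere. Fix a sequence of estimates $\check f_N$, and write $R_N(f,x)=E_f(\check f_N(x)-f(x))^2$. Fix also $0<\alpha<\beta$, and put
\[
\gamma=\tfrac14\min\{\alpha,1\},\qquad\eta=\frac{\gamma\log2}{2\beta+1}.
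\]
Part (i) below is the constrained risk argument of \citet{BL}.

\begin{lemma}\label{two}
There are $c>0$ and $w_0$, depending only on $\alpha$ and $\beta$, with the following property. Let $k\ge w\ge w_0$ be integers, let $b\in[\alpha,\beta]$, and put
\begin{equation}\label{size}
\Delta=2^{-bk},\qquad N=\lfloor\eta w2^{(2b+1)k}\rfloor.
\end{equation}
Let $T=\cyl{k}$, and let $f_0$ and $f_1=f_0+\Delta\chi_T$ be densities bounded below by $1/2$. For $\xi\in\{0,1\}$, call $f_\xi$ \emph{bad at $x$} if $R_N(f_\xi,x)\ge\frac14\Delta^2e^{-2(1-\xi)\eta w}$.
\begin{enumerate}[(i)]
\item At least one of $f_0,f_1$ is bad at $x$.
\item Suppose that $f_\xi$ is bad at $x$, that $f$ is a density with $\sup|f-f_\xi|\le1/(4N)$, and that $a\in[\alpha,\beta]$ satisfies $k(a-b)\ge(1-\xi)\gamma w-2$. Then $R_N(f,x)\ge c\,(w/N)^{2a/(2a+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $f_0$, the likelihood ratio of the two samples has second moment at most $(1+2\Delta^22^{-k})^N\le e^{2\eta w}$. By the Cauchy--Schwarz inequality,
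\[
\Delta\le E_{f_1}|\check f_N(x)-f_1(x)|+E_{f_1}|\check f_N(x)-f_0(x)|\le R_N(f_1,x)^{1/2}+e^{\eta w}R_N(f_0,x)^{1/2}.
\]
This proves (i). In (ii), with $C$ depending only on $\alpha$ and $\beta$,
\[
(w/N)^{2a/(2a+1)}\le C\Delta^22^{-2k(a-b)/(2a+1)}\le16C\Delta^2e^{-2(1-\xi)\eta w}\le64C\,R_N(f_\xi,x).
\]
Since $f\ge(1-\frac1{2N})f_\xi$, the density of the sample under $f$ is at least half of that under $f_\xi$. Hence $R_N(f,x)\ge\frac14R_N(f_\xi,x)-N^{-2}$. As $(w/N)^{2a/(2a+1)}\ge1/N$, the last term can be absorbed when $w_0$ is large.
\end{proof}

\section{ADAPTIVE HISTOGRAM ESTIMATE AND MAIN RESULTS}
Let $N\ge16$. Let $p$ be the constant of balance, with $p=1/2$ by convention if $\lambda$ is not balanced. Put
\[
n=\lceil\log_2N\rceil,\qquad h=\lceil\log_2n\rceil,\qquad\kappa=\sqrt{2/p},\qquad\sigma_j=\kappa2^{(j-n)/2}.
\]
At the point $x$ we use the levels $0\le j\le J$, where $J=J(x)$ is the largest $j$ with $\lambda(T_j(x))\ge n^22^{-n}$. For these levels $j\le n$ and $\sigma_j\le\kappa/n$. We abbreviate $g_{T_j(x)}$, $\hat g_{T_j(x)}$ and $e_{T_j(x)}$ to $g_j$, $\hat g_j$ and $e_j$.

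Let $r$ be an integer with $\log_2h\le r\le2h$, and put $u_r=3\sqrt r$. For $12h\le j\le J$ and $w\in\{3r,6h\}$, we say that the \emph{test $(j,r,w)$ passes} at $x$ if one of the following holds:
\begin{description}
\item[$A1$.] the cells $T$ of level $j$ with $\hat D_T\ge3u_r\sigma_j$ fill a proportion at least $2^{-r}$ of $T_{j-w}(x)$;
\item[$A2$.] for some $i$ with $j/2\le i\le j$, there is a cell $T\subseteq T_{i-w}(x)$ of level $i$ with $\hat D_T\ge\sigma_j^{i/j}+4\sqrt n\,\sigma_i$.
\end{description}
Say that $r$ is \emph{accepted at level $j$} if the tests $(j,r,3r)$ and $(j,r,6h)$ both pass. Nothing is accepted at levels $j<12h$. The threshold at level $j$ is
\[
t_j=\min\big(\{2\sqrt n\}\cup\{u_r: r\text{ is accepted at level }j\}\big).
\]
Set $y_{-1}=1$ and, for $j=0,\dots,J$, let $y_j$ be the point of $[\hat g_j-t_j\sigma_j,\hat g_j+t_j\sigma_j]$ nearest to $y_{j-1}$. The \emph{adaptive histogram estimate} is
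\begin{equation}\label{est}
\tilde f_N(x)=y_J^2.
\end{equation}
It is constant on each cell of level $n$, and it depends only on $\lambda$ and the sample.

\begin{remark}
With $t_j\equiv2\sqrt n$, this is a version of the rules of \citet{Le} and \citet{GN}. As in \citet{LS}, the squared threshold need only be of the order of the logarithm of the ratio of $\sigma_j^2$ to the target risk. The tests bound this ratio from the data. Condition $A1$ pools neighbouring cells, as block thresholding does. Condition $A2$ extrapolates from coarser levels, which is usually justified by a self-similarity assumption, as in \citet{PT}. Here Lemma \ref{typical} takes the place of such an assumption.
\end{remark}

Parts (i) and (ii) of the next theorem show that the estimate keeps the familiar guarantees. The main assertion is part (iii).

\begin{theorem}\label{main}
Let $f$ be any density with respect to $\lambda$.
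\begin{enumerate}[(i)]
\item $E(\tilde f_N(x)-f(x))^2\to0$ at every $x$ for which $\mu(\cyl{k})/\lambda(\cyl{k})\to f(x)$. This includes all points of continuity and $\lambda$-almost all points.
\item If $\lambda$ is balanced, $f(x)>0$ and $f$ is $a$-smooth at $x$, then
\[
E(\tilde f_N(x)-f(x))^2=O\big((\log N/N)^{2a/(2a+1)}\big).
\]
\item Let $\lambda$ be balanced. For each probability measure $\nu$ on $(0,\infty)$ there is a $\lambda$-null set such that, for every $x$ outside it with $f(x)>0$, and every $a$ for which $f$ is $a$-smooth at $x$,
\begin{equation}\label{rate}
E(\tilde f_N(x)-f(x))^2=O\left(\left(\frac{\log\log\log N+I_N^\nu(a)}{N}\right)^{2a/(2a+1)}\right).
\end{equation}
\end{enumerate}
In particular, for balanced $\lambda$ and every $a>0$, the mean-square error is
\[
O\big((\log\log\log N/N)^{2a/(2a+1)}\big)
\]
at $\mu$-almost every point at which $f$ is $a$-smooth.
\end{theorem}

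\begin{proof}
The last statement is (iii) with $\nu$ the point mass at $a$. Put $g=\sqrt{f(x)}$.

For (i), note that $J\to\infty$, so that $g_J\to g$. We have $|y_J-\hat g_J|\le2\kappa/\sqrt n$. Also $N\lambda(T_J(x))\ge n^2/2$, so $Ee_J^4\to0$ by Lemma \ref{conc}. Thus $y_J\to g$ in $L^4$, and $y_J^2\to f(x)$ in $L^2$. The hypothesis of (i) holds almost everywhere by the martingale convergence theorem.

From now on $\lambda$ is balanced, $g>0$ and $f$ is $a$-smooth at $x$. Constants may depend on $f,x,a,p$, and $N$ is sufficiently large. By \eqref{mass}, $J\ge n-O(h)$, and $(N\lambda(T))^{-1/2}\le\sigma_j$ for cells $T$ of level $j$. Thus $|e_T|>t\sigma_j$ implies that the corresponding variable $Z$ of Lemma \ref{conc} exceeds $t$.

\medskip\noindent\emph{Step 1: events of high probability.}
Let $G_0$ be the event that $|e_T|\le2\sqrt n\,\sigma_j$ for all cells $T$ of all levels $j\le n$. There are at most $2^{n+1}/p$ such cells, so $P(G_0^c)=O(2^ne^{-4n})=O(N^{-4})$. On $G_0$,
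\begin{equation}\label{jump}
|\hat D_T-D_T|\le4\sqrt n\,\sigma_i\quad\text{for cells $T$ of level }i,\ 1\le i\le n.
\end{equation}

Consider a test $(j,r,w)$, and write $A=T_{j-w}(x)$. Call a cell $T$ of level $j$ \emph{faulty} if $\max\{|e_T|,|e_{T^-}|\}>u_r\sigma_j$. A cell which is not faulty has $|\hat D_T-D_T|\le2u_r\sigma_j$. Let $G(j,r,w)$ be the event that faulty cells fill a proportion less than $2^{-r}$ of $A$.

If this event fails then, for $i=j$ or $i=j-1$, the cells of level $i$ in $A$ with $|e_T|>u_r\sigma_i$ have total measure at least $2^{-r-1}\lambda(A)$. Their number is then at least $v=\lceil2^{i-r-1}\lambda(A)\rceil\ge p2^{w-r-2}$, out of at most $2^i\lambda(A)/p$ cells. By Lemma \ref{conc} this has probability at most $(4ep^{-1}2^re^{-9r})^v$, which is at most $2^{-v}$ because $r\ge\log_2h\to\infty$. Since $2^{2r}\ge h^2$ and $2^{6h-r}\ge n^4$, we obtain
\begin{equation}\label{prob}
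P(G(j,r,3r)^c)\le2^{1-ph^2/4},\qquad P(G(j,r,6h)^c)\le2^{1-pn^4/4}.
\end{equation}
Let $G$ be the intersection of $G_0$ and all the events $G(j,r,6h)$. Let $H$ be the intersection of all the events $G(j,r,3r)$. There are at most $2hn$ pairs $(j,r)$, so
\begin{equation}\label{GH}
P(G^c)=O(N^{-4}),\qquad P(H^c)=O(n^{-d})\quad\text{for every }d>0.
\end{equation}

Each $y_j$ lies between $y_{j-1}$ and $\hat g_j$, so $0\le y_J\le\max\{1,\hat g_0,\dots,\hat g_J\}$. This maximum is always at most $2^{n/2}$. On $G$ it is bounded by a constant, as the sequence $g_j$ is bounded. Consequently
\begin{equation}\label{root}
E(\tilde f_N(x)-f(x))^2\le C\,E\big[(y_J-g)^2\mathbb I_G\big]+O(N^{-2}).
\end{equation}

\medskip\noindent\emph{Step 2: a deterministic bound.}
Put $\Xi=\max_{j\le J}(|e_j|-t_j\sigma_j)_+$. The distance from $g$ to the interval used at level $j$ is at most $|g_j-g|+\Xi$. Hence $|y_j-g|\le\max\{|y_{j-1}-g|,\,|g_j-g|+\Xi\}$. Also $|y_m-g|\le t_m\sigma_m+|e_m|+|g_m-g|$. It follows that
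\begin{equation}\label{det}
|y_J-g|\le\sup_{j\ge m}|g_j-g|+2t_m\sigma_m+\Xi\qquad\text{for every }0\le m\le J.
\end{equation}
By \eqref{smooth} and the inequality $|g_T-g|\le|g_T^2-g^2|/g$,
\begin{equation}\label{bias}
|g_j-g|\le C2^{-aj}.
\end{equation}
Now let $1\le w\le i$, and let $T\subseteq T_{i-w}(x)$ be a cell of level $i$. Both $T$ and $T^-$ lie in $T_{i-w}(x)$ and fill a proportion at least $p2^{-w}$ of it. The same argument therefore gives a constant $C_0\ge1$ such that
\begin{equation}\label{near}
D_T\le C_02^{(1+a)w-ai}.
\end{equation}

\medskip\noindent\emph{Step 3: the effect of lowering the thresholds.}
Put $\varepsilon=N^{-a/(2a+1)}$. We show that
\begin{equation}\label{xi}
E[\Xi^2\mathbb I_G]=O(\varepsilon^2).
\end{equation}
Suppose that $G_0\cap G(j,r,w)$ occurs and the test $(j,r,w)$ passes. Then, for some $i\in[j/2,j]$, there is a cell $T\subseteq T_{i-w}(x)$ of level $i$ with $D_T\ge\sigma_j^{i/j}$. Under $A2$ this follows from \eqref{jump}. Under $A1$, one of the cells counted there is not faulty, so it has $D_T\ge u_r\sigma_j\ge\sigma_j$, and we take $i=j$. By \eqref{near},
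\[
\sigma_j\le D_T^{j/i}\le C_0^2\,2^{2(1+a)w-aj}.
\]
Multiply by $\sigma_j^{2a}=\kappa^{2a}2^{a(j-n)}$ and take the root of order $2a+1$. This gives
\begin{equation}\label{cert}
\sigma_j\le C_14^w\varepsilon.
\end{equation}

On $G$, a level $j$ contributes to $\Xi$ only if some $r$ is accepted there and $|e_j|>u_r\sigma_j$. For such a level \eqref{cert} holds with $w=6h$, so $e_j^2\le4n\sigma_j^2\le Cn^{25}\varepsilon^2$. By \eqref{GH}, the event $G\setminus H$ therefore contributes $o(\varepsilon^2)$ to \eqref{xi}. On $G\cap H$, inequality \eqref{cert} holds with $w=3r$ as well. Integrating the tail bound of Lemma \ref{conc} gives $E[e_j^2\,\mathbb I_{|e_j|>u\sigma_j}]\le2(1+u^2)e^{-u^2}\sigma_j^2$. Since $\sigma_j$ is geometric in $j$,
\[
E[\Xi^2\mathbb I_{G\cap H}]\le\sum_r\ \sum_{j:\,\sigma_j\le C_14^{3r}\varepsilon}2(1+9r)e^{-9r}\sigma_j^2\le C\varepsilon^2\sum_{r\ge1}r\,2^{12r}e^{-9r}.
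\]
The series converges because $12\log2<9$. This proves \eqref{xi}.

Part (ii) now follows from \eqref{root}, \eqref{det}, \eqref{bias} and \eqref{xi}, on taking for $m$ the largest integer with $\sqrt n\,\sigma_m\le2^{-am}$.

\medskip\noindent\emph{Step 4: the thresholds at a typical point.}
Let $x$ satisfy the conclusion of Lemma \ref{typical}. The null set excluded by that lemma depends on neither $a$ nor $N$. Put $L=\log\log\log N+I_N^\nu(a)$, so that $1\le L=O(h)$. Let $m$ be the largest integer with $\sqrt L\,\sigma_m\le2^{-am}$. Then $m/n\to1/(2a+1)$, so that $12h\le m-h<m\le J$, and
\begin{equation}\label{balance}
\sqrt L\,\sigma_m\asymp2^{-am}\asymp(L/N)^{a/(2a+1)}.
\end{equation}
We claim that on $G\cap H$, for $m-h<j\le m$,
\begin{equation}\label{claim}
D_{T_j(x)}\ge180\sqrt L\,\sigma_j\quad\Longrightarrow\quad t_j\le9\sqrt L.
\end{equation}

Let $q=\lfloor\log_2j\rfloor$; then $q\le h\le2q$. Let $b$ be the largest multiple of $2^{-q}$ with $2^{-bj}\ge45\sqrt L\,\sigma_j$. As $j<2^{q+1}$, we have $2^{-bj}<180\sqrt L\,\sigma_j$. By \eqref{balance}, $\sqrt L\,\sigma_j=2^{-aj+O(h)}$, and hence $|b-a|=O(q2^{-q})$. So $b\in\mathcal B_q$. Since $1/\log N=O(2^{-q})$, the interval in the definition of $\pi(q,b)$ contains the interval in \eqref{info}. Together with $2^{-q}\ge1/(2\log N)$, this gives $\pi(q,b)\ge\frac12\exp(-I_N^\nu(a))$. Therefore $r=r(q,b)$ satisfies
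\[
r\le6\log_2q+\frac{I_N^\nu(a)}{\log2}+2\le9L,
\]
because $\log q=\log\log\log N+O(1)$ and $6/\log2<9$. Thus $u_r\le9\sqrt L$. From $2^{-q}\le\pi(q,b)\le2$ we also get $\log_2h\le r\le2h$. It remains to show that this $r$ is accepted at level $j$.

The hypothesis of \eqref{claim} gives $D_{T_j(x)}\ge2^{-bj}$. Apply Lemma \ref{typical} with $w\in\{3r,6h\}$, noting that $w\le12q$. In case (a), cells with $D_T\ge5u_r\sigma_j$ fill a proportion at least $2^{1-r}$ of $T_{j-w}(x)$. Those which are not faulty fill a proportion at least $2^{-r}$ and have $\hat D_T\ge3u_r\sigma_j$, so $A1$ holds. In case (b) we have $j/2<i\le j-2h$, and
\[
D_T\ge(2^{-bj})^{i/j}\ge2\sigma_j^{i/j},\qquad\sigma_j^{i/j}\ge\sigma_j\ge2^h\sigma_i\ge8\sqrt n\,\sigma_i.
\]
Then $A2$ holds by \eqref{jump}. Both tests pass, and \eqref{claim} is proved.

\medskip\noindent\emph{Step 5: conclusion.}
Let $m'$ be the largest level in $(m-h,m]$ with $t_{m'}\le9\sqrt L$, and let $m'=m-h$ if there is none. Since $2\sqrt n\,\sigma_{m-h}\le2\sigma_m$, in both cases $t_{m'}\sigma_{m'}\le9\sqrt L\,\sigma_m$. On $G\cap H$, \eqref{claim} gives $|g_j-g_{j-1}|<180\sqrt L\,\sigma_j$ for $m'<j\le m$. Summing these bounds and using \eqref{bias} and \eqref{balance}, we obtain $\sup_{j\ge m'}|g_j-g|\le C\sqrt L\,\sigma_m$. Hence \eqref{det}, applied at level $m'$, yields
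\[
|y_J-g|\le C\sqrt L\,\sigma_m+\Xi\quad\text{on }G\cap H.
\]
On $G\setminus H$, which has probability $O(1/n)$, inequality \eqref{det} at level $m$ gives $|y_J-g|\le C\sqrt n\,\sigma_m+\Xi$. By \eqref{root} and \eqref{xi}, the mean-square error is $O(L\sigma_m^2+\varepsilon^2)$. In view of \eqref{balance}, this is \eqref{rate}.
\end{proof}

It is natural to ask whether the two terms in \eqref{rate} are artifacts of the proof. The next theorem shows that neither is, even for continuous densities and under the stronger smoothness condition
\begin{equation}\label{holder}
\sup_{y\in\cyl{k}}|f(y)-f(x)|=O(2^{-ak}).
\end{equation}
Superposing perturbations at widely separated scales to defeat an estimate with a single density is a standard device; see, for example, \citet{AGK}. The additional ingredient here is that the exponent is adjusted at each scale.

\begin{theorem}\label{lower}
Let $\lambda$ be the fair coin-tossing measure and let $0<\alpha<\beta$.
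\begin{enumerate}[(i)]
\item For every sequence of estimates there are a number $a\in[\alpha,\beta]$ and a continuous density $f$ with values in $[\frac12,\frac32]$ such that \eqref{holder} holds at almost every $x$, and
\[
\limsup_{N\to\infty}\left(\frac N{\log\log\log N}\right)^{2a/(2a+1)}R_N(f,x)>0
\]
on a set of measure at least $1/64$.
\item Let $\ell(N)$ be nondecreasing and unbounded, with $\ell(N)\le\log\log N$ for large $N$. There are a set $S\subseteq[\alpha,\beta]$ and a probability measure $\nu$, with $\sup_{a\in S}I_N^\nu(a)\le\ell(N)$ for large $N$, which have the following property. For every sequence of estimates there are a continuous density $f$ with values in $[\frac12,\frac32]$ and a function $a:\bin\to S$ such that \eqref{holder} holds at every $x$ with $a=a(x)$, and
\[
\limsup_{N\to\infty}\left(\frac N{\ell(N)}\right)^{2a(x)/(2a(x)+1)}R_N(f,x)>0\quad\text{for almost every }x.
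\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For $s\ge s_0$ let $k_s=(s!)^2$ and $w_s=\lfloor\frac12\log_2s\rfloor$. We shall choose exponents $b_s$ with $b_{s_0}=\alpha$ and $b_{s+1}-b_s\in\{0,\gamma w_s/k_s\}$. Let $\Delta_s$ and $N_s$ be given by \eqref{size} for $(k,w,b)=(k_s,w_s,b_s)$. The density will be
\[
f=1+\sum_{s\ge s_0}P_s,\qquad P_s=\Delta_s\sum_T\xi_T\chi_T,
\]
where the last sum runs over the cylinders of length $k_s$ and $\xi_T\in\{0,1\}$. Put $a=\lim b_s$. If $s_0$ is large then, whatever the choices, $w_s\ge w_0$, $a\le\beta$ and
\begin{equation}\label{lac}
a-b_{s+1}\le\frac1{k_s},\qquad\sum_s\Delta_s\le\frac12,\qquad\sum_{s'>s}\Delta_{s'}\le\frac1{4N_s}.
\end{equation}
So $f$ is a continuous density with values in $[\frac12,\frac32]$. Moreover $\log\log\log N_s\sim\log s\asymp w_s$.

\medskip\noindent\emph{Choice of stage $s$.}
Suppose that the earlier stages, and hence $b_s$, are fixed. Take the $\xi_T$ independent with $P(\xi_T=1)=1/s$. For $\xi\in\{0,1\}$, let $B_s^\xi$ be the set of $x$ such that $\xi_{\cyl{k_s}}=\xi$ and the density $1+\sum_{s'\le s}P_{s'}$, regarded as $f_\xi$, is bad at $x$. Conditioning on the other coefficients and applying Lemma \ref{two}(i), we find that
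\[
Y=\frac{\lambda(B_s^0)}{1-1/s}+s\,\lambda(B_s^1)
\]
has $EY\ge1$. Also $Y\le s$, since the two sets are disjoint.

Let $M_s$ be the union of the $T$ with $\xi_T=1$. Call the coefficients \emph{regular} if $M_s$ fills a proportion at most $2/s$ of every cylinder of length $k_{s-1}=((s-1)!)^2$. By Chebyshev's inequality they fail to be regular with probability at most $s2^{2k_{s-1}-k_s}$, which is at most $1/(4s)$ for large $s_0$. Hence some regular choice has $Y\ge3/4$, and we fix one. It satisfies
\begin{equation}\label{dich}
\lambda(B_s^0)\ge\frac14\qquad\text{or}\qquad\lambda(B_s^1)\ge\frac1{4s}.
\end{equation}
Call the stage \emph{promoted} if $\lambda(B_s^0)\ge1/4$ and $s\ge2s'$ for all earlier promoted stages $s'$. Put $b_{s+1}=b_s+\gamma w_s/k_s$ if it is promoted, and $b_{s+1}=b_s$ otherwise.

\medskip\noindent\emph{Smoothness.}
Put $m_s=k_s-w_s$ for promoted stages and $m_s=k_s$ for the others. The $m_s$ increase strictly. Since $\gamma\le\alpha$, we have $b_{s+1}m_s\le b_sk_s$, and so $\Delta_s\le2\cdot2^{-am_s}$ by \eqref{lac}. For a promoted stage, the cylinders of length $m_s$ which meet $M_s$ have total measure at most $2^{w_s+1}/s\le2/\sqrt s$. These bounds are summable over the promoted stages, so almost every $x$ lies in such a cylinder for only finitely many of them.

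For such an $x$, all large $k$ and $y\in\cyl{k}$, we have $P_s(y)=P_s(x)$ whenever $m_s<k$. Indeed, $P_s$ depends only on the first $k_s+1$ digits, and for all but finitely many promoted stages it vanishes on $\cyl{m_s}$. Hence
\[
|f(y)-f(x)|\le4\sum_{s:\,m_s\ge k}2^{-am_s}=O(2^{-ak}).
\]

\medskip\noindent\emph{Risk.}
We always have $a\ge b_s$, and $k_s(a-b_s)\ge\gamma w_s$ if $s$ is promoted. By \eqref{lac} and Lemma \ref{two}(ii), $R_{N_s}(f,x)\ge c(w_s/N_s)^{2a/(2a+1)}$ for $x\in B_s^1$, and also for $x\in B_s^0$ when $s$ is promoted.

If infinitely many stages are promoted, the points which lie in $B_s^0$ for infinitely many of them have measure at least $1/4$. Otherwise the second alternative in \eqref{dich} holds for all large $s$, so $\sum_s\lambda(B_s^1)=\infty$. Regularity gives $\lambda(B_s^1)\le2/s$ and $\lambda(B_s^1\cap B_{s'}^1)\le\lambda(M_s\cap M_{s'})\le4/(ss')$ for $s\ne s'$. The inequality of \citet{KS} now gives
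\[
\lambda\big(\limsup_sB_s^1\big)\ge\limsup_{t\to\infty}\frac{\big(\sum_{s\le t}\lambda(B_s^1)\big)^2}{\sum_{s,s'\le t}\lambda(B_s^1\cap B_{s'}^1)}\ge\frac1{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{The exponents.}
Put $\psi(K)=\ell(2^K)$, so that $\psi(K)\le\log K$ for large $K$. Infinitely many numbers $K=2^{2^i}$ satisfy $\psi(K^2)\le5\psi(\sqrt K)$, since otherwise $\psi(2^{2^i})$ would grow at least like $5^{i/2}$. Choose $K_1<K_2<\cdots$ among them and put $w_s=\lfloor\psi(\sqrt{K_s})/4\rfloor$. We make the choice so that $K_1$ is large, $K_{s+1}\ge K_s^4$ and $w_{s+1}\ge2w_s$. Then $w_s\ge w_0$ and
\begin{equation}\label{par}
w_s4^{w_s}\le\sqrt{K_s},\qquad\psi(K_s^2)\le40w_s,\qquad\sum_{s'>s}2^{-\alpha K_{s'}}\le2^{-K_s^2-2}.
\end{equation}
With $K_0=0$, the last inequality also holds for $s=0$. Let $S$ be the set of numbers
\[
\beta-\gamma\sum_{s\ge1}i_sw_s/K_s,\qquad i_s\in\{0,1,\dots,4^{w_s}\},
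\]
and let $\nu$ be their law when the $i_s$ are independent and uniform. The amounts subtracted after stage $s$ add up to at most $K_{s+1}^{-1/2}$. In particular $S\subseteq[\alpha,\beta]$. Given a large $N$, let $s$ be the last index with $\sqrt{K_s}<\log N$. Two elements of $S$ with the same $i_1,\dots,i_s$ differ by at most $1/\log N$. Hence, for $a\in S$,
\[
I_N^\nu(a)\le\sum_{s'\le s}\log(4^{w_{s'}}+1)\le4w_s\le\ell(N).
\]

\medskip\noindent\emph{The density.}
We define functions $a_s$ and $P_s$ which depend only on the first $2K_s$ digits, starting from $a_0=\beta$. At stage $s$ write $K=K_s$, $w=w_s$ and $M=4^w$. For $0\le i\le M$ put
\[
k_i=K+iw<2K,\qquad b_i=a_{s-1}(x)-i\gamma w/K,\qquad\Delta_i=2^{-b_ik_i}.
\]
The $b_i$ will belong to $S$, so $b_i\ge\alpha\ge4\gamma$. Within the range of the indices it follows that
\begin{equation}\label{mono}
\Delta_i\le\Delta_{i-1},\qquad\Delta_{i+1}\le2^{-b_{i-1}k_i},
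\end{equation}
because $b_ik_i-b_{i-1}k_{i-1}=b_{i-1}w-\gamma wk_i/K$ and $b_{i+1}k_{i+1}-b_{i-1}k_i=b_{i-1}w-2\gamma wk_{i+1}/K$.

Let $i(x)$ be the first $i\in\{1,\dots,M\}$ for which the digits of $x$ in positions $k_{i-1}+1,\dots,k_i$ are all zero, and let $i(x)=\infty$ if there is none. If $i(x)=\infty$, put $P_s(x)=0$ and $a_s(x)=b_M$. The remaining points are partitioned by the cylinders $T=\cyl{k_{i(x)}}$. Attach an independent fair coin $\xi_T\in\{0,1\}$ to each of them. On $T$, with $i=i(x)$, put
\[
P_s=\xi_T\Delta_i\chi_T,\qquad a_s=\begin{cases}b_i&\text{if }\xi_T=1,\\ b_{i-1}&\text{if }\xi_T=0.\end{cases}
\]
Since $|P_s|\le2^{-\alpha K_s}$, the function $f=1+\sum_sP_s$ is a continuous density with values in $[\frac12,\frac32]$. The $a_s(x)$ decrease to a limit $a(x)\in S$, and $a_s(x)-a(x)\le1/K_s$.

\medskip\noindent\emph{Smoothness.}
Let $y$ and $x$ have exactly $m$ initial digits in common, and choose $s$ with $2K_{s-1}\le m<2K_s$. The stages before $s$ agree at $x$ and $y$, and so do the numbers $b_i$ of stage $s$. By \eqref{par}, the stages after $s$ contribute at most $2^{-K_s^2}\le2^{-\beta m}$ to $|f(y)-f(x)|$. We check that
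\[
|P_s(y)-P_s(x)|\le2\cdot2^{-a_s(x)m}.
\]
Write $i=i(x)$. If $m<k_0$, the difference is at most $2\Delta_0$, which suffices. If $i<\infty$ and $m>k_i$, or if $i=\infty$ and $m\ge k_M$, it is zero. If $i<\infty$ and $m=k_i$, it equals $2\xi_T\Delta_i$, which again suffices.

In the remaining case $k_{l-1}\le m<k_l$ for some $l\le\min\{i,M\}$. Then $i(y)\ge l$, and the difference is at most $2\Delta_l\le2\cdot2^{-b_lm}$. We have $b_l\ge a_s(x)$ unless $l=i$ and $\xi_T=0$. But in that case $P_s(x)=0$ and $i(y)>i$, so \eqref{mono} gives $|P_s(y)|\le2^{-b_{i-1}k_i}\le2^{-a_s(x)m}$.

Thus $|f(y)-f(x)|\le3\cdot2^{-a(x)m}$ for all values of the coins, and \eqref{holder} holds everywhere.

\medskip\noindent\emph{Risk.}
At stage $s$ the set $\{i(x)=\infty\}$ does not depend on the coins and has measure at most $\exp(-2^{w_s})$. So almost every $x$ has $i(x)<\infty$ at all large stages. Fix such an $x$ and such a stage. Condition on all coins of stages up to $s$ except the coin $\xi_T$ of $x$ at stage $s$, and apply Lemma \ref{two}(i) with $(k,w,b)=(k_i,w_s,b_i)$, where $i=i(x)$. It shows that, given the earlier stages, the density $1+\sum_{s'\le s}P_{s'}$ is bad at $x$ with probability at least $1/2$. By the conditional Borel--Cantelli lemma, this almost surely happens for infinitely many $s$. By Fubini's theorem we can fix the coins so that it happens infinitely often for almost every $x$.

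At such a stage, the sample size \eqref{size} satisfies $2^{K_s}\le N\le2^{K_s^2}$. By \eqref{par}, the later stages change the density by at most $1/(4N)$, and $\ell(N)\le40w_s$. Moreover $k_i(a(x)-b_i)\ge(1-\xi_T)\gamma w_s-2$, since $K_s\le k_i<2K_s$. Lemma \ref{two}(ii) gives
\[
R_N(f,x)\ge c\left(\frac{\ell(N)}{40N}\right)^{2a(x)/(2a(x)+1)},
\]
as required.
\end{proof}

\section{DISCUSSION}
The measure $\nu$ in Theorem \ref{main} plays no part in the definition of the estimate, so it may be chosen after $f$. If $f$ is $a(x)$-smooth at $x$ for a measurable function $a$, a natural choice is the law of $a(x_1)$. When this law is discrete, the price at $\mu$-almost every point is $\log\log\log N$, although the atoms are unknown. More generally, the price is $o(\log\log N)$ whenever the law has local dimension zero almost everywhere. Theorems \ref{main} and \ref{lower} together show that each nondecreasing $\ell$ between $\log\log\log N$ and $\log\log N$ is the exact price for some set of exponents: $O(\ell)$ is attained and $o(\ell)$ is impossible. We do not claim that \eqref{rate} is sharp for every individual $\nu$.

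The upper bound also applies to Euclidean data. Interleaving binary expansions turns Lebesgue measure on $[0,1]^d$ into the fair coin-tossing measure, and cylinders of length $k$ correspond to boxes of diameter $O(2^{-k/d})$. Thus, for each $0<\rho\le1$, the error is $O((\log\log\log N/N)^{2\rho/(2\rho+d)})$ at almost every point where $f(x)>0$ and $|f(y)-f(x)|=O(|y-x|^\rho)$. The lower bounds, on the other hand, have been proved only for the fair coin-tossing measure on $\bin$.

Some limitations remain. The implied constants, and the sample size from which the bounds apply, depend on the density and the point. The numerical constants in the tests were chosen to shorten the proofs, and the estimate need not integrate to one. Consistency holds for every dominating measure considered here, but the rates use balance. It would be interesting to know the price of adaptation when the measure of $\cyl{k}$ can drop by an arbitrarily large factor in one step.

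\begin{thebibliography}{99}
\bibitem[Antos et al.(2000)]{AGK} A. Antos, L. Gy\"orfi and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference}, 83:91--100, 2000.
\bibitem[Bharath(2013)]{Bh} K. Bharath. A note on density estimation for binary sequences. arXiv:1309.3700, 2013.
\bibitem[Brown and Low(1996)]{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.
\bibitem[Brown et al.(1997)]{BLZ} L. D. Brown, M. G. Low and L. H. Zhao. Superefficiency in nonparametric function estimation. \emph{Ann. Statist.}, 25:2607--2625, 1997.
\bibitem[Cai(1999)]{Ca} T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.}, 27:898--924, 1999.
\bibitem[Cai and Low(2005)]{CL} T. T. Cai and M. G. Low. Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.}, 33:184--213, 2005.
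\bibitem[Calder\'on and Zygmund(1961)]{CZ} A. P. Calder\'on and A. Zygmund. Local properties of solutions of elliptic partial differential equations. \emph{Studia Math.}, 20:171--225, 1961.
\bibitem[Chatterjee et al.(2024)]{CGM} S. Chatterjee, S. Goswami and S. S. Mukherjee. A new approach to locally adaptive polynomial regression. arXiv:2412.19802, 2024.
\bibitem[Gach et al.(2013)]{GNS} F. Gach, R. Nickl and V. Spokoiny. Spatially adaptive density estimation by localised Haar projections. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:900--914, 2013.
\bibitem[Goldenshluger and Lepski(2014)]{GL} A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $R^d$. \emph{Probab. Theory Related Fields}, 159:479--543, 2014.
\bibitem[Goldenshluger and Nemirovski(1997)]{GN} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6:135--170, 1997.
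\bibitem[Hall et al.(1998)]{HKP} P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. \emph{Ann. Statist.}, 26:922--942, 1998.
\bibitem[Kochen and Stone(1964)]{KS} S. Kochen and C. Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.}, 8:248--251, 1964.
\bibitem[Lepski(1990)]{Le} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.
\bibitem[Lepski and Spokoiny(1997)]{LS} O. V. Lepski and V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. \emph{Ann. Statist.}, 25:2512--2546, 1997.
\bibitem[Okamoto(1959)]{Ok} M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.}, 10:29--35, 1959.
\bibitem[Picard and Tribouley(2000)]{PT} D. Picard and K. Tribouley. Adaptive confidence interval for pointwise curve estimation. \emph{Ann. Statist.}, 28:298--335, 2000.
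\end{thebibliography}
\end{document}
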